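\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\PMI}{PMI}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\rms}[1]{\left\|#1\right\|_{L^2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[lemma]
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Context Vectors are Reflections of Word Vectors,\\
but Not Necessarily in Half the Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assylbekov and Takhanov state that, in a Gaussian model of word embeddings, context vectors are obtained from word vectors by reflecting about half of the coordinates. We prove from one odds-ratio identity that the map between the two is exactly a reflection, and we read off the number of reflected coordinates from the same identity. The proof needs neither an estimate of the partition function nor random matrix theory. The number is close to half precisely when the diagonal and off-diagonal entries of the PMI matrix have nearly the same expected average. This condition does not follow from the model: we show that every number of reflected coordinates occurs, including zero. Thus we prove the reflection claim in full, and the claim about one half only under an added hypothesis, which is necessary as well as sufficient.
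\end{abstract}

\section{Introduction and Main Result}
Models such as word2vec \citep{mikolov} learn two vectors for every word. If one of them is a known function of the other, half of the parameters can be discarded. \citet{at} proposed that this function is a reflection in approximately half the dimensions. This paper gives a short proof of a corrected form of their theorem, and shows why the correction is needed.

\noindent\textbf{Notation}: Vectors and matrices are set in bold. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Expectations are over the word vectors, and $\rms{X}=(\E[X^2])^{1/2}$. A \emph{reflection in $m$ dimensions} is a linear map which, in some orthonormal basis, negates $m$ coordinates and fixes the others; $m=0$ is allowed.

The vocabulary is $\{1,\ldots,n\}$. Word $i$ has a word vector $\bw_i\in\mathbb{R}^d$ and a context vector $\bc_i\in\mathbb{R}^d$, where $n>d$. The following assumptions come from \citet{at}.

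\begin{assum}\label{as:iso}
The vectors $\bw_1,\ldots,\bw_n$ are independent, each with law $\mathcal{N}(\mathbf{0},\frac1d\bI)$.
\end{assum}
\noindent This is a variant of the prior of \citet{arora}.

\begin{assum}\label{as:ctx}
There is a fixed orthogonal matrix $\bQ$ with $\bc_i=\bQ\bw_i$ for all $i$.
\end{assum}
\noindent Its motivation is the similar geometry of input and output embeddings reported by \citet{press}.

\begin{assum}\label{as:model}
The joint law $p(i,j)$ of a center word $j$ and a word $i$ from a symmetric window around it satisfies $p(i,j)=p(j,i)$ and
\begin{equation}
p(i\mid j)=\frac{p_i\,e^{\bw_j^\top\bc_i}}{Z_j},\qquad Z_j=\sum_{k=1}^n p_k\,e^{\bw_j^\top\bc_k}.\label{eq:model}
\end{equation}
Here $p_i=r_i^{\alpha-1}/\sum_{r=1}^n r^{\alpha-1}$, where $r_i$ is the rank of word $i$ and $\alpha\in(0,1]$.
\end{assum}
\noindent The original paper also identifies $p_j$ with the marginal $p(j)=\sum_i p(i,j)$. We do not need to assume this. It holds automatically in an approximate sense (Theorem~\ref{th:all}), and it almost surely fails in the exact sense, whatever $\bQ$ is (Lemma~\ref{lem:null}).

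The pointwise mutual information (PMI) matrix of the model is
\begin{equation}
\PMI_{ij}=\ln\frac{p(i\mid j)}{p_i}=\bw_j^\top\bQ\bw_i-\ln Z_j.\label{eq:pmi}
\end{equation}
We compare the association of a word with itself to its association with other words:
\[
T=\frac1n\sum_{i}\PMI_{ii}-\frac1{n(n-1)}\sum_{i\ne j}\PMI_{ij}.
\]
Using $p(i)$ in place of $p_i$ in \eqref{eq:pmi} would add a constant to each row, and so would leave $T$ unchanged.

Reflections between word and context vectors appear in several earlier works. \citet{at} approximate $Z_j$ by $1$, deduce $\bQ^2\approx\bI$ from the symmetry of PMI, and then appeal to random matrix theory to count the signs through a trace. We keep their ideas of using symmetry and a trace. \citet[Section~5.1]{allen} obtain embeddings that differ by coordinate signs from an eigendecomposition of PMI. \citet[Sections~3.3--3.4]{ethayarajh} note that an exact factorization of a symmetric matrix forces $\bQ=\bQ^\top$, and then exclude the eigenvalue $-1$ by assumption. They also use the case $i=j$ of our identity \eqref{eq:odds}. The identity itself is standard for log-bilinear contingency tables \citep{goodman}, and using it to test symmetry amounts to the cycle criterion of \citet{kolmogorov}. Our observation is that this one identity determines both the form of $\bQ$ and its signature.

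\begin{theorem}\label{th:main}
Under Assumptions \ref{as:iso}--\ref{as:model}, the matrix $\bQ$ is exactly a reflection. The number $m$ of reflected dimensions satisfies
\[
\E[T]=1-\frac{2m}{d},\qquad\text{and}\qquad\Var[T]=\frac{2}{d(n-1)}.
\]
In particular, $\left|\frac md-\frac12\right|\le\varepsilon$ if and only if $|\E[T]|\le2\varepsilon$.
\end{theorem}

\noindent Theorem~1 of \citet{at} asserts $m\approx d/2$ with no condition on $T$. We do not prove that assertion, because it has counterexamples. Put
\[
\delta=\frac5d+\frac7{n^{\alpha}}.
\]
For large $n$ this has the order of the term $\frac1{2d}$ that the original argument neglects.

\begin{theorem}\label{th:all}
Let $d\ge8$, and let $\bQ$ be a reflection in any number $m\in\{0,\ldots,d\}$ of dimensions. Generate the vectors by Assumptions \ref{as:iso} and \ref{as:ctx}. Then there is a stationary random text satisfying Assumption~\ref{as:model}, and for all $i,j$
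\[
\rms{\ln\frac{p(j)}{p_j}}\le2\delta,\qquad\rms{\PMI_{ij}-\bw_j^\top\bc_i}\le\delta.
\]
\end{theorem}

\section{Proof of Theorem \ref{th:main}}
There are three steps. We write down the identity, use its symmetry to see that $\bQ$ is a reflection, and average it to find $m$.

\subsection{Cancellation of the partition function}
\begin{lemma}\label{lem:odds}
For all words $i,j,k$,
\begin{equation}
\ln\frac{p(i,j)\,p(k,k)}{p(i,k)\,p(k,j)}
=\PMI_{ij}+\PMI_{kk}-\PMI_{ik}-\PMI_{kj}
=(\bw_j-\bw_k)^\top\bQ(\bw_i-\bw_k).\label{eq:odds}
\end{equation}
\end{lemma}
\begin{proof}
By symmetry $p(i)=\sum_jp(i\mid j)p(j)>0$, so all logarithms are defined. By \eqref{eq:pmi}, the arrays $\ln p(i,j)$, $\PMI_{ij}$ and $\bw_j^\top\bQ\bw_i$ differ by terms that depend on $i$ alone or on $j$ alone. Such terms cancel in the alternating sum.
\end{proof}

\subsection{$\bQ$ is a reflection}
The left-hand side of \eqref{eq:odds} is symmetric in $i$ and $j$. Taking $k=n$, we get
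\[
(\bw_j-\bw_n)^\top(\bQ-\bQ^\top)(\bw_i-\bw_n)=0\qquad\text{for all }i,j<n.
\]
The $n-1\ge d$ vectors $\bw_i-\bw_n$ have a joint density, so they span $\mathbb{R}^d$ almost surely. Hence $\bQ=\bQ^\top$. Being symmetric and orthogonal, $\bQ$ equals $\diag(q_1,\ldots,q_d)$ in some orthonormal basis, with every $q_a=\pm1$. Let $m$ be the number of minus signs.

\subsection{Counting the reflected dimensions}
In this basis the coordinates $w_{ia}$ of the word vectors are still independent $\mathcal{N}(0,\frac1d)$ variables. Set $j=i$ in \eqref{eq:odds} and average over the ordered pairs $i\ne k$. The middle expression averages to $2T$, so
\[
T=\sum_{a=1}^d q_aV_a,\qquad V_a=\frac1{2n(n-1)}\sum_{i\ne k}(w_{ia}-w_{ka})^2.
\]
Here $V_a$ is the usual sample variance of $w_{1a},\ldots,w_{na}$. Thus the $V_a$ are independent, each distributed as $\chi^2_{n-1}/(d(n-1))$, with mean $1/d$ and variance $2/(d^2(n-1))$. Summing gives $\E[T]=(d-2m)/d$ and $\Var[T]=2/(d(n-1))$. Theorem~\ref{th:main} is proved.\qed

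\begin{remark}
The argument tolerates approximate symmetry. Let $n\ge3$, let $p(i,j)$ be any positive joint law obeying \eqref{eq:model}, and put $D_{ij}=\ln\frac{p(i,j)}{p(j,i)}$ and $\bA=\bQ-\bQ^\top$. Subtracting from \eqref{eq:odds} its copy with $i$ and $j$ exchanged gives
\[
D_{12}+D_{23}+D_{31}=\bw_2^\top\bA\bw_1+\bw_3^\top\bA\bw_2+\bw_1^\top\bA\bw_3.
\]
The terms on the right are centered and uncorrelated, each with variance $\|\bA\|_F^2/d^2$. So if all $\rms{D_{ij}}\le\varepsilon/\sqrt d$, then $\|\bQ^2-\bI\|_F=\|\bA\|_F\le\sqrt3\,\varepsilon\,\|\bI\|_F$.
\end{remark}

\section{Proof of Theorem \ref{th:all}}
This section shows that the condition on $T$ cannot be dropped. We bound the partition function, construct the text, and then examine other readings of the assumptions.

\subsection{Size of the partition function}
The next lemma is a version, with an explicit error, of the self-normalization results of \citet[Lemma~2.1]{arora} and \citet[Lemma~2]{at}.

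\begin{lemma}\label{lem:Z}
Let $d\ge8$ and $U_j=\max\{|\ln Z_j|,\,|Z_j-1|\}$. Under Assumptions \ref{as:iso} and \ref{as:ctx}, $\rms{U_j}\le\delta$ for every $j$.
\end{lemma}
\begin{proof}
Fix $j$ and write
\[
S_i=\bw_j^\top\bc_i,\qquad R_i=e^{S_i}+e^{-S_i}-2\ge0,\qquad X=\sum_ip_iS_i.
\]
Since $e^{-s}\ge1-s$, we have $e^{S_i}-1\le S_i+R_i$. Together with Jensen's inequality this gives
\[
X\le\ln Z_j\le Z_j-1\le X+\sum_ip_iR_i,
\]
and therefore
\begin{equation}
\rms{U_j}\le\rms{X}+\sum_ip_i\rms{R_i}.\label{eq:U}
\end{equation}

Given $\bw_j$, the $S_i$ with $i\ne j$ are independent $\mathcal{N}(0,\|\bw_j\|^2/d)$ variables, and $d\|\bw_j\|^2\sim\chi_d^2$. So these $S_i$ are centered and uncorrelated, with variance $1/d$ and moment-generating function $M(t)=(1-t^2/d^2)^{-d/2}$. Bernoulli's inequality yields $M(2)\le\frac d{d-2}$ and $M(1)\ge1+\frac1{2d}$. Hence, for $i\ne j$,
\[
\E[R_i^2]=2M(2)-8M(1)+6\le\frac8{d(d-2)}\le\frac{16}{d^2}.
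\]
For $i=j$ we use $|S_j|\le\|\bw_j\|^2$ and $R_j\le e^{|S_j|}$, which give
\[
\E[S_j^2]\le1+\frac2d\le4,\qquad\E[R_j^2]\le\left(1-\frac4d\right)^{-d/2}\le16.
\]
Let $\rho=\max_ip_i$, so that $\sum_ip_i^2\le\rho$. Now \eqref{eq:U} becomes
\[
\rms{U_j}\le\left(\sqrt{\frac\rho d}+2\rho\right)+\left(\frac4d+4\rho\right)\le\frac5d+7\rho.
\]
Finally, $1/\rho=\sum_{r=1}^nr^{\alpha-1}\ge n^\alpha$.
\end{proof}

\noindent As a by-product, the condition in Theorem~\ref{th:main} can be expressed through the trace.
\begin{corollary}\label{cor:trace}
Under Assumptions \ref{as:iso}--\ref{as:model}, with $d\ge8$,
\[
\left|\frac1n\E[\Tr(\PMI)]-\left(1-\frac{2m}d\right)\right|\le\delta.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:pmi}, $\E[\PMI_{jj}]=\Tr(\bQ)/d-\E[\ln Z_j]$, and $\Tr(\bQ)=d-2m$.
\end{proof}

\subsection{Every reflection occurs}
Let $\bQ$ be any reflection, and define
\[
p(i,j)=\frac{p_ip_j\,e^{\bw_j^\top\bQ\bw_i}}{\bar Z},\qquad\bar Z=\sum_kp_kZ_k.
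\]
This law is symmetric because $\bQ$ is. Its marginal is $p(j)=p_jZ_j/\bar Z$, and its conditionals are exactly \eqref{eq:model}. Let the text be the stationary Markov chain that moves from $j$ to $i$ with probability $p(i\mid j)$. Consecutive words have the symmetric law $p(i,j)$, so Assumption~\ref{as:model} holds for the window of one word on each side.

By concavity of the logarithm,
\[
\sum_kp_k\ln Z_k\le\ln\bar Z\le\sum_kp_k(Z_k-1),
\]
so $|\ln\bar Z|\le\sum_kp_kU_k$. Consequently
\[
\left|\ln\frac{p(j)}{p_j}\right|\le U_j+\sum_kp_kU_k,\qquad
\left|\PMI_{ij}-\bw_j^\top\bc_i\right|\le U_j.
\]
Lemma~\ref{lem:Z} now gives both bounds of Theorem~\ref{th:all}.\qed

\begin{remark}
The gap in the original proof is in its Section~2.3, where $\Tr(\PMI)\approx0$ is inferred from the symmetry of the limiting eigenvalue distribution of the matrix $[\bw_j^\top\bQ\bw_i]$. That matrix has rank at most $d$. For fixed $d$ and $n\to\infty$, its eigenvalue distribution therefore tends to the point mass at $0$, under any scaling and for every $m$. This limit is symmetric, yet for $\bQ=\bI$ the matrix is positive semidefinite with expected trace $n$. By Corollary~\ref{cor:trace}, the statement $\frac1n\E[\Tr(\PMI)]\approx0$ is equivalent to the desired conclusion.
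\end{remark}

\subsection{Exact marginals}
One might try to rescue the unconditional claim by insisting that $p(j)=p_j$ exactly. The claim then holds only vacuously.

\begin{lemma}\label{lem:null}
Under Assumptions \ref{as:iso} and \ref{as:ctx}, the event that Assumption~\ref{as:model} holds with $p(j)=p_j$ for all $j$ has probability zero.
\end{lemma}
\begin{proof}
If the event had positive probability, $\bQ$ would be a reflection by Section~2.2. On the event, $p_2\,p(1\mid2)=p_1\,p(2\mid1)$ then reduces to $Z_1=Z_2$. The difference $Z_1-Z_2$ is a real analytic function of $(\bw_1,\ldots,\bw_n)$. It equals $p_1(e^{\pm1}-1)\ne0$ when $\bw_1$ is a unit eigenvector of $\bQ$ and the other vectors vanish. A real analytic function on $\mathbb{R}^{nd}$ that is not identically zero vanishes only on a set of Lebesgue measure zero \citep[see][]{mityagin}. This is a contradiction.
\end{proof}

\begin{remark}
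Some requirement must therefore be loosened, and in Theorem~\ref{th:all} we chose the marginals. Two other choices also admit every $m$.
\begin{itemize}
\item \emph{Symmetry.} For any reflection $\bQ$, put $p(i,j)=p_j\,p(i\mid j)$. Then $p(j)=p_j$ exactly, and $\ln\frac{p(i,j)}{p(j,i)}=\ln Z_i-\ln Z_j$ has $L^2$ norm at most $2\delta$ when $d\ge8$.
\item \emph{Independence.} Take $\alpha=1$, $n=2^d$, and any diagonal sign matrix $\bQ$. Let the word vectors be the $2^d$ vectors $(\pm g_1,\ldots,\pm g_d)$ formed from a single $\mathbf{g}\sim\mathcal{N}(\mathbf{0},\frac1d\bI)$. Each has the required Gaussian law, and $Z_j=\prod_a\cosh(g_a^2)$ for all $j$. So the law of Section~3.2 is symmetric and has $p(j)=p_j$ exactly.
\end{itemize}
\end{remark}

\section{Consequences for weight tying}
\citet{at} tie the skip-gram weights by taking $\bQ$ diagonal with independent uniform signs. Then $m$ is binomial with mean $d/2$ and standard deviation $\sqrt d/2$, so it is close to $d/2$ by construction. Theorem~\ref{th:main} supports the use of a sign matrix, and their experimental findings are unaffected by our results. The proportion of minus signs, however, is a free parameter of the model. Within the model, $(1-T)/2$ is an unbiased estimate of this proportion, with variance $1/(2d(n-1))$. We have not tested this estimate on corpora.

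\section{Conclusion}
Odds ratios remove the word frequencies and the partition function from the model and leave only the bilinear form of $\bQ$. Their symmetry makes $\bQ$ a reflection, and their average counts the reflected dimensions. Whether that count is near $d/2$ depends on how strongly words attract their own repetitions, which the three assumptions leave undetermined.

\end{document}
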